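# How Much Better Can an Indexer Be? Minimax Limits for Average Partition Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative retrieval places $N$ items in $k$ equal buckets and trains a decoder to find the buckets relevant to a query. The URI framework of Li et al. (2025) defines the best index as the one with the smallest Average Partition Entropy (APE) on an interaction log. We ask how much better any other use of that log can be. In our model, each of $m$ independent queries reveals $t$ independent draws from its relevance distribution and nothing else, and an index is judged by its APE on the full distributions. We determine the minimax APE, including its leading constant, as a function of the optimal APE $h$. The result holds when $h\to\infty$, $\log\log(Nt)=o(\log t)$ and $m\ge CN\log^7(Nt)$. In this regime, minimizing the logged APE is minimax optimal to first order if $\log m=t^{o(1)}$. With more queries, its worst-case APE can be reduced by a factor of up to two, and no more. An explicit modified objective attains the optimum, although we do not minimize it efficiently. The lower bound also holds for fixed $t$. If $N\ge k^2$, an index with APE $2\log t+3\log\log k+O(1)$ can exist while the learned index has APE $\log k-O(1)$, however many queries are logged.

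## 1 Introduction

An index limits the decoder that is trained on it. If the items relevant to a query are spread over many buckets, no decoder can predict their buckets well. Li et al. (2025) quantify this with APE, the mean entropy of the bucket histogram of a query's positive items. They formulate index construction as minimizing APE over balanced indices (their Eq. 4), and design URI to approximate that minimization.

### 1.1 Prior Methods and Limitations

Two-stage methods cluster fixed item representations (Tay et al., 2022; Rajput et al., 2023). URI learns the index from query–item interactions and reports lower APE and higher recall.

A log, however, shows only a few of the items relevant to each query. The three datasets of Li et al. average between 3.9 and 6.8 interactions per query, and a histogram of $t$ items has entropy at most $\log t$ under every index. This ceiling is visible in their Table 2. The APE of a random index on KuaiSAR stays at 1.22 while the number of leaves grows from $32^2$ to $128^2$.

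Thus even exact minimization of the logged APE may give a poor index for the interactions still to come. To our knowledge, it was not known how poor that index can be, or whether another indexer can do better.

### 1.2 Our Solution

We show that a log has a *resolution*. An indexer can control bucket probabilities down to about $1/R$, and in the worst case no further. Up to logarithmic factors, the logged APE has resolution $R=t$, while the best possible resolution is

$$R=t\cdot\min\{t,\log m\}.$$

For the lower bound, we hide one good index among about $\log k$ nearly unrelated candidates. Each wrong candidate receives a very small amount of relevance, arranged to imitate the good candidate in the log. We then show that no index, whether or not it is a candidate, works well on average over these possibilities. For the upper bound, we replace the logarithm in APE by a score derived from a Chebyshev polynomial.

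### 1.3 Our Contributions

All results concern the sampling model of Section 3.

- We determine the minimax APE to first order, for every bucket size, in the regime stated in the abstract (Theorem 1).
- We prove a non-asymptotic lower bound for all indexers, regardless of computing power. It persists with unlimited queries (Theorem 2).
- We give an objective whose exact minimizer attains the minimax value (Theorem 3).
- We determine the worst case of exact APE minimization in the same regime (Theorem 4). The largest possible improvement over it is a factor of $2+o(1)$.

## 2 Related Work

**Generative Retrieval** Fu et al. (2026) show that freezing an index chosen for an auxiliary objective can be arbitrarily suboptimal. Hou et al. (2026) study expressiveness limits of autoregressive decoding. Our obstruction lies in the data, so it also applies to joint training with an unrestricted decoder. APE is related to information-theoretic co-clustering (Dhillon et al., 2003) and to the information bottleneck, for which Shamir et al. (2010) give finite-sample bounds.

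**Entropy Estimation** Polynomial approximation and Poissonized moment matching are standard tools for estimating the entropy of one distribution (Paninski, 2003; Valiant & Valiant, 2011; Jiao et al., 2015; Wu & Yang, 2016). Batu et al. (2005) study multiplicative approximation. Han et al. (2015) treat distributions of bounded entropy, which is the closest single-distribution analogue of our problem. We use these tools, but estimation bounds do not answer our question. An indexer might find a good index without being able to estimate its APE, so a lower bound must rule out every index it could return.

**Learning from Grouped Samples** Kleinberg & Sandler (2004) model collaborative filtering by mixtures, and Rabani et al. (2014) study how many draws per user are needed to learn a mixture. For a population of coins tossed $t$ times each, Tian et al. (2017) and Vinayak et al. (2019) obtain the Wasserstein rates $1/t$ and $1/\sqrt{t\log m}$. Our transition at $t\approx\log m$ has the same origin. For a binary target, Hernández (2026) shows that $t$ draws per group identify mutual information only up to order $1/t^2$. In our setting the alphabet is large, the learner chooses it, and the loss can be nearly $\log k$.

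**Other Borrowed Techniques** Interpolation at square nodes follows the dual polynomial of Špalek (2008). Repairing approximate moment matching into exact matching parallels a step of Bun et al. (2018); we use the signed de Finetti representation for it (see Janson et al., 2016). Lemma 1 is a random-extractor argument, and Lemma 2 is a soft-covering estimate in the style of Wyner (1975). We prove the versions that we need.

## 3 A Measure of Index: Population APE

There are $N=kz$ items, with $k\ge2$. An *index* $f$ assigns exactly $z$ items to each of $k$ buckets. For a tree index, the buckets are the leaves. Logarithms are natural, $C$ denotes a sufficiently large absolute constant, and $O(\cdot)$ hides absolute constants.

A query has a *relevance distribution* $\pi$ over the items. A *population* $\Pi$ is a law of $\pi$. Let $\mathcal Q_\pi(f)$ be the law of $f(y)$ for $y\sim\pi$, and define

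$$\mathrm{APE}_\Pi(f)=\mathbb E_{\pi\sim\Pi}\,H(\mathcal Q_\pi(f)).\tag{1}$$

This is the least cross-entropy on a fresh positive item that a decoder can achieve, even when it knows $\pi$.

The *log* is generated by drawing $m$ independent queries from $\Pi$ and $t\ge2$ independent items from each. If $t_{x,a}$ items of query $x$ fall in bucket $a$, the objective of Li et al. is

$$\widehat{\mathrm{APE}}(f)=\frac1m\sum_{x=1}^m\ \sum_{a:\,t_{x,a}>0}\frac{t_{x,a}}t\log\frac t{t_{x,a}}.\tag{2}$$

An *indexer* is any randomized map from logs to indices. It may use fixed item features, but it learns about a query only through that query's logged items. This covers recommendation from user IDs and histories. It does not cover informative query text.

## 4 Methodology

### 4.1 Problem Formulation and Motivation

Let $\mathcal P_h$ be the set of populations for which some index has APE at most $h$. Let $f_{\rm emp}$ minimize (2), with any rule for ties. We compare the best indexer $\hat f$ with this one:

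$$V(h)=\inf_{\hat f}\sup_{\Pi\in\mathcal P_h}\mathbb E\,\mathrm{APE}_\Pi(\hat f),\qquad V_{\rm emp}(h)=\sup_{\Pi\in\mathcal P_h}\mathbb E\,\mathrm{APE}_\Pi(f_{\rm emp}).$$

One family of curves describes both quantities. For $r>0$ and $h\ge0$, let

$$\Psi_r(h)=\min\Big\{\log k,\ \ h\max\Big(1,\frac{\log k}r\Big),\ \ h+\min\Big(1,\frac hr\Big)\log z\Big\}.\tag{3}$$

Suppose $h\le\log k$. If $r\ge\log k$, then $\Psi_r(h)=h$. If $r\le\log k$, then

$$\Psi_r(h)=\begin{cases}\dfrac hr\,\min\{\log k,\ r+\log z\},&h\le r,\\[2mm] \min\{\log k,\ h+\log z\},&h\ge r.\end{cases}\tag{4}$$

**Theorem 1.** *Let $\Lambda=\log(Nt)$. Suppose that $m\ge CN\Lambda^7$, $0<h\le\log k$, and*

$$\varepsilon:=\frac1h+\frac{\log\Lambda}{\log t}\le\frac1C.$$

*Then, with $r=\log\big(t\min\{t,\log m\}\big)$,*

$$V(h)=(1\pm O(\varepsilon))\,\Psi_r(h),\qquad V_{\rm emp}(h)=(1\pm O(\varepsilon))\,\Psi_{\log t}(h).$$

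Appendix F derives this from the three non-asymptotic theorems below. Throughout, $n=\lceil2+\log k\rceil$.

### 4.2 A Lower Bound for Every Indexer

**Theorem 2.** *Let $m\ge1$, $\alpha\in[0,1]$, $\tau=\min\{t,\log(2mt)\}$ and $d\ge Cn^3t\tau$. There are indices $B_1,\dots,B_n$ and populations $\Pi_1,\dots,\Pi_n$ with the following properties.*

*(a) For each $i$, $\mathrm{APE}_{\Pi_i}(B_i)\le\alpha(\log d+C)$.*

*(b) Every indexer satisfies*

$$\frac1n\sum_{i=1}^n\mathbb E_{\Pi_i}\,\mathrm{APE}_{\Pi_i}(\hat f)\ \ge\ \alpha\big(\log\min\{k,dz\}-C\big).$$

*(c) If $m\ge(2e)^t$, the $t$ items of a query have exactly the same joint law under all $n$ populations.*

The indexer may know all the $B_i$ and $\Pi_i$ in advance. Hence no metric computed from the log can reliably select the good index, even from a list of $n$ candidates. The proof is in Appendix C.

### 4.3 An Optimal Objective

Let $t\ge7$, $s=\lfloor(t-1)/2\rfloor$, and let $D\le t/2$ be an odd positive integer. With $T_D$ the Chebyshev polynomial of the first kind, define

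$$\Phi(v)=\frac{T_D(\sqrt v)^2}{D^2v},\qquad F(u)=(1-u)^s\,\Phi\Big(\frac{su}{2D}\Big),\qquad R=\frac{sD}2\ge\frac{tD}6.$$

Then $F$ is a polynomial of degree at most $t-1$, with $F(0)=1$. Define its Bernstein coefficients $\phi_i$ and the scores $\gamma(1),\dots,\gamma(t)$ by

$$F(u)=\sum_{i=0}^{t-1}\phi_i\binom{t-1}iu^i(1-u)^{t-1-i},\qquad\gamma(j)=\sum_{i=j}^{t-1}\frac{1-\phi_i}i.$$

**Corrected Indexer:** Return an index $f_D$ that minimizes

$$\frac1m\sum_{x=1}^m\ \sum_{a:\,t_{x,a}>0}\frac{t_{x,a}}t\,\gamma(t_{x,a}).\tag{5}$$

The only change from (2) is that $\gamma(j)$ replaces $\log(t/j)$. The indexer does not need to know $h$.

**Theorem 3.** *For $t$ and $D$ as above, suppose $m\ge16e^{2D}(1+\log t)^2N\log k$. Then every $\Pi\in\mathcal P_h$ satisfies*

$$\mathbb E\,\mathrm{APE}_\Pi(f_D)\le\Psi_{\log R}(h+6)+1.$$

The proof is in Appendix D.

### 4.4 The Logged APE as an Objective

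**Theorem 4.** *(a) If $m\ge4N\log k\,\log^2t$, then $V_{\rm emp}(h)\le\Psi_{\log t}(h+3)+1$.*

*(b) Let $m\ge4n^5N\log^2t$ and $\alpha\in[0,1]$, and let $d$ be an integer with $tn^2\le d\le k$. Some population has an index with APE at most $\alpha\log d+1$, and yet*

$$\mathbb E\,\mathrm{APE}_\Pi(f_{\rm emp})\ge\alpha\big(\log\min\{k,dz\}-C\big).$$

The proof is in Appendix E. Theorem 4 concerns the exact minimizer that URI aims at. URI's training procedure, run in our model, is an indexer and is therefore subject to Theorem 2.

### 4.5 Complexity Analysis

Once the $t$ scores are tabulated, evaluating (5) takes $O(mt)$ operations, as does evaluating (2). Theorems 3 and 4 assume exact minimization over all indices, for which we give no efficient algorithm. Theorem 2 needs no computational assumption.

## 5 Consequences

**RQ1: How much can APE minimization be improved?** Under the hypotheses of Theorem 1, formula (3) gives

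$$\frac{V_{\rm emp}(h)}{V(h)}\le(1+O(\varepsilon))\Big(1+\frac{\log\min\{t,\log m\}}{\log t}\Big)\le2+O(\varepsilon).$$

By (4), the first bound is tight when $h\le\log t$, $k\ge t^2$ and $z\ge k/t$. In that case the worst-case approximation ratios are as follows, to first order.

| Number of queries | APE minimization | Best indexer |
|:--|:--:|:--:|
| $\log m=t^{o(1)}$ | $\log k/\log t$ | $\log k/\log t$ |
| $\log m=t^\beta$, $0<\beta<1$ | $\log k/\log t$ | $\log k/((1+\beta)\log t)$ |
| $\log m\ge t$ | $\log k/\log t$ | $\log k/(2\log t)$ |

The first row justifies the objective of Li et al. in the minimax sense. The other rows give the full room for improvement.

**RQ2: How many positives per query are needed?** Let $k\to\infty$, with $t$ and $z$ fixed positive powers of $k$ and with $m\ge CN\Lambda^7$. By (4),

$$\max_{0\le h\le\log k}\big(\Psi_r(h)-h\big)=\min\{\log z,\ (\log k-r)^+\}.$$

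Theorems 1 and 3 therefore show that APE within $o(\log k)$ of the optimum can be guaranteed exactly when $t\min\{t,\log m\}\ge k^{1-o(1)}$. The threshold is $t\approx k$ with polynomially many queries, and $t\approx\sqrt k$ with unlimited queries.

**RQ3: What happens with very short histories?** Fix $t$, let $z\ge k$, and apply Theorem 2(c) with $\alpha=1$ and $d=Cn^3t^2$. Each population has an index with APE at most $2\log t+3\log\log k+O(1)$. For every $m$, every indexer has expected APE $\log k-O(1)$ on one of them. This is within a constant of the worst possible index.

The gap carries over to recall. If $b<k$ buckets hold relevance mass $\rho$, the bucket entropy is at most $\log(2k)-\rho\log(k/b)$. With the learned index, even a decoder that knows $\pi$ thus retrieves expected mass $O(1/\log(k/b))$ from $b$ buckets. With the hidden index, $\lceil2d\rceil$ buckets hold expected mass $1-O(1/\log k)$ (Appendix C.4). The case $t=2$ applies to every index computed from the population co-occurrence matrix and fixed item features.

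## 6 Conclusion and Future Work

In the regime of Theorem 1, the log affects the worst-case quality of a learned index through one quantity, $t\min\{t,\log m\}$. Minimizing the logged APE is optimal within a factor of two, and optimal to first order unless the number of queries is enormous. These are worst-case results with unoptimized constants, and they make no numerical prediction for the datasets of Li et al. Informative query features, logs with fewer queries than items, and the sharp constant for fixed $t$ remain open.

# Appendix

## A Notations

| Notation | Description |
|:--:|:--|
| $N,k,z$ | Numbers of items, buckets, and items per bucket |
| $m,t$ | Numbers of queries and of logged items per query |
| $n,\ \lambda$ | $\lceil2+\log k\rceil$ and $1+k/z$ |
| $U,\ U_{B,b}$ | Uniform law on all items, and on bucket $b$ of index $B$ |
| $Y$ | An item drawn from $U$ |
| $J(f,B)$ | $I(f(Y);B(Y))-\log\lambda$ |
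| $x^+,\ x^-$ | $\max(x,0)$ and $\max(-x,0)$ |
| $(x)_l$ | $x(x-1)\cdots(x-l+1)$ |
| TV | Total variation distance |

Other symbols are local to the section that introduces them.

## B Two Lemmas on Unrelated Indices

**Lemma 1.** *There are indices $B_1,\dots,B_n$ such that $\frac1n\sum_iJ(f,B_i)\le3$ for every index $f$.*

*Proof.* Choose the $B_i$ independently and uniformly. For a set $S$ of $z$ items, let $K_i(S)$ be $\log k$ minus the entropy of the histogram of $B_i$ on $S$.

A specified labeling of $S$ has probability at most $z^z/(N)_z\le(e/k)^z$, because $(N)_z\ge(N!)^{z/N}\ge(N/e)^z$. A histogram $q$ arises from at most $e^{zH(q)}$ labelings, and there are $\binom{z+k-1}z\le(e\lambda)^z$ histograms. Hence $\mathbb E\,e^{zK_i(S)}\le(e^2\lambda)^z$. Markov's inequality gives

$$\Pr\Big[\sum_iK_i(S)>n(2+\log\lambda)+2+\log k\Big]\le(e^2k)^{-z}.$$

There are $\binom Nz\le(ek)^z$ sets $S$, so some choice of the $B_i$ avoids all these events. Finally, $I(f(Y);B_i(Y))$ is the average of $K_i(S)$ over the buckets $S$ of $f$, and $2+\log k\le n$. ∎

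**Lemma 2.** *Let $f,B$ be indices. Let $\pi=\frac1K\sum_{l=1}^KU_{B,b_l}$, where $K\ge1$ and the $b_l$ are independent uniform buckets. Then*

$$\mathbb E\,H(\mathcal Q_\pi(f))\ge\log\min\{k,Kz\}-J(f,B)-\log9.$$

*Proof.* Put $u(a,b)=\frac kz|f^{-1}(a)\cap B^{-1}(b)|$ and $u=u(f(Y),B(Y))$. The pair $(f(Y),B(Y))$ equals $(a,b)$ with probability $u(a,b)/k^2$. Thus $\mathbb E\log(u/\lambda)=J(f,B)$ and $\mathbb E[1/u]\le1$. Since $u\ge k/z$, we also have $\mathbb E[\lambda/u]\le2$. Now

$$\log k-H(\mathcal Q_\pi(f))=\frac1K\sum_l\sum_a\frac{u(a,b_l)}k\log\Big(\frac1K\sum_ju(a,b_j)\Big).$$

In the $l$th term, apply Jensen's inequality to the $b_j$ with $j\ne l$, using $\mathbb E\,u(a,b_j)=1$. The expectation of the display is then at most $\mathbb E\log(1+u/K)$. We have

$$1+\frac uK\le\Big(1+\frac\lambda K\Big)\cdot\frac u\lambda\cdot\Big(1+\frac\lambda u\Big),$$

so this expectation is at most $\log(1+\lambda/K)+J(f,B)+\log3$. To finish, use $1+\lambda/K\le3\max\{1,k/(Kz)\}$. ∎

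## C Proof of Theorem 2

We first take $\alpha=1$. Fix the indices of Lemma 1.

### C.1 Construction

Let $D$ be the least positive integer such that

$$\delta:=24(t+D)e^{-D}\le\frac1{n^2\min\{m,(2e)^t\}}.\tag{6}$$

Set

$$T=4(t+D),\qquad\omega=\frac1{2e^2TD},\qquad\eta=\frac1{d\omega}.$$

Since $\log t\le\tau\le t$, we have $D=O(\tau+\log n)$ and $TD=O(nt\tau)$. The assumption on $d$ therefore gives $\eta\le1/n^2\le1/9$.

Let $\ell_0,\dots,\ell_D$ be the Lagrange basis polynomials for the nodes $0,1,4,\dots,D^2$, evaluated at $\eta$. The functional

$$\mathcal L[p]=p(\eta)-\sum_{j=0}^D\ell_j\,p(j^2)$$

vanishes on polynomials of degree at most $D$. Here $\ell_0=\prod_{i=1}^D(1-\eta/i^2)\in[\frac12,1]$. For $j\ge1$,

$$|\ell_j|\le\frac\eta{j^2}\prod_{1\le i\le D,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\eta}{j^2}\cdot\frac{(D!)^2}{(D-j)!\,(D+j)!}\le\frac{2\eta}{j^2}.$$

Hence $\sum_{j\ge1}|\ell_j|\le4\eta$, and $|\mathcal L[p]|\le3\max_{[0,D^2]}|p|$.

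For $w>0$ and $a\ge0$, define the random measure

$$Z_c(w,a)=w\sum_{l=1}^KU_{B_c,b_l},$$

where $K\sim\mathrm{Poisson}(a/w)$ and the $b_l$ are independent uniform buckets. Its expected total mass is $a$. Using independent copies throughout, define for $1\le c,i\le n$

$$W_c=\sum_{j=1}^DZ_c(j^2\omega,\ell_j^+),\qquad M_0=\ell_0U+\sum_{c=1}^nW_c,$$

$$M_i=Z_i(\eta\omega,1)+\sum_{j=1}^DZ_i(j^2\omega,\ell_j^-)+\sum_{c\ne i}W_c.$$

For $0\le i\le n$, let $\Pi_i$ be the law of $M_i$ normalized to mass one, taking $U$ if $M_i=0$. Let $P_i$ be the joint law of the $t$ items of one query from $\Pi_i$.

Since $\eta\omega=1/d$, the first term of $M_i$ spreads mass about one over about $d$ buckets of $B_i$. The $W_c$ are the imitations, and $\Pi_0$ is a reference population.

### C.2 The Logs Are Close

We prove that

$$\mathrm{TV}(P_i,P_0)\le\delta.\tag{7}$$

Given $M_i$, first draw a Poisson sample, in which each item $y$ appears $\mathrm{Poisson}(TM_i(y))$ times independently. Write $p_s(x)=e^{-x}x^s/s!$. A *$(c,s)$-cluster* consists of $s$ independent uniform items from one uniformly random bucket of $B_c$.

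By Poisson thinning, $Z_c(w,a)$ contributes independent Poisson numbers of independent $(c,s)$-clusters for $s\ge1$, with means

$$\frac aw\,p_s(Tw)=\frac{aT}s\,p_{s-1}(Tw).$$

A cluster of size one is a uniform item. The right-hand formula thus also describes the term $\ell_0U$, with $c=i$, $w=0$ and $a=\ell_0$.

The samples from $M_i$ and $M_0$ therefore differ only in the mean numbers of $(i,s)$-clusters. These means differ by $\frac Ts\mathcal L[x\mapsto p_{s-1}(T\omega x)]$. The TV distance between two Poisson laws is at most the difference of their means. Expand each $p_s$ as a power series and discard the terms of degree at most $D$, on which $\mathcal L$ vanishes. The TV distance between the two samples is then at most

$$3T\sum_{\substack{s,l\ge0\\ s+l>D}}\frac{(T\omega D^2)^{s+l}}{s!\,l!}=3T\sum_{v>D}\frac{(D/e^2)^v}{v!}\le3T\sum_{v>D}e^{-v}\le2Te^{-D}.$$

Now select $t$ entries of the sample, in random order and without replacement. Declare failure if there are fewer than $t$. Given $M_i$ and success, the selected items are independent draws from the normalized $M_i$. Hence the law of the output is within the failure probability of $P_i$.

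Since $M_0$ has mass at least $1/2$, its failure probability is at most

$$\Pr[\mathrm{Poisson}(T/2)<t]\le2^te^{-T/4}\le e^{-D}.$$

The failure probability for $M_i$ is consequently at most $(1+2T)e^{-D}$. The triangle inequality gives $\mathrm{TV}(P_i,P_0)\le(4T+2)e^{-D}\le\delta$.

### C.3 Making the Logs Identical

We perform this step only if $m\ge(2e)^t$. For items $y_1,\dots,y_t$ and nonempty $S\subseteq\{1,\dots,t\}$, let $\nu_S$ be the empirical distribution of $(y_j)_{j\in S}$. By inclusion–exclusion, the law of a uniformly random reordering of $(y_1,\dots,y_t)$ is

$$\sum_{S\ne\emptyset}(-1)^{t-|S|}\frac{|S|^t}{t!}\,\nu_S^{\otimes t}.$$

The absolute values of these coefficients sum to at most $(2e)^t$.

The signed measure $P_0-P_i$ is invariant under reordering. It has total mass zero and $\ell_1$ norm at most $2\delta$. Hence

$$P_0-P_i=\int\pi^{\otimes t}\,d(\sigma_i^+-\sigma_i^-)(\pi)$$

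for positive measures $\sigma_i^\pm$, each of mass at most $\delta(2e)^t\le1/n^2$.

For $i\ge1$, replace $\Pi_i$ by the normalization of $\Pi_i+\sigma_i^++\sum_{c\ne i}\sigma_c^-$. Before normalization, the induced measure on $t$ items is

$$P_0+\sum_{c=1}^n\int\pi^{\otimes t}\,d\sigma_c^-(\pi),$$

which does not depend on $i$. This proves (c). Each population moves by at most $1/n$ in TV, so each APE changes by at most $(\log k)/n\le1$.

### C.4 The Entropies

Consider $\Pi_i$ before the modification in C.3. Write $M_i=Z_i(1/d,1)+M'$, and let $K\sim\mathrm{Poisson}(d)$ be the number of buckets drawn for the first term. The expected mass of $M'$ is at most $4n\eta\le4/n$. By Chebyshev's inequality, the event $E=\{d/2\le K\le2d\}$ fails with probability at most $4/d\le1/n$.

On $E$, the relevance distribution has the form

$$\pi=(1-\theta)\pi'+\theta\pi'',\qquad\pi'=\frac1K\sum_{l=1}^KU_{B_i,b_l},$$

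where $\theta$ is at most twice the mass of $M'$. Thus $\mathbb E[\theta\mathbf 1_E]\le8/n$. For every index $f$,

$$|H(\mathcal Q_\pi(f))-H(\mathcal Q_{\pi'}(f))|\le\theta\log k+\log2.$$

Since $\log k\le n$, it follows that

$$\mathrm{APE}_{\Pi_i}(f)=\mathbb E\big[H(\mathcal Q_{\pi'}(f))\mid E\big]\pm O(1).$$

This remains true after C.3. Taking $f=B_i$ proves (a), because $H(\mathcal Q_{\pi'}(B_i))\le\log K$. Applying Lemma 2 conditionally on $K$ gives

$$\mathrm{APE}_{\Pi_i}(f)\ge\log\min\{k,dz\}-J(f,B_i)-O(1)\qquad\text{for every }f.\tag{8}$$

The same estimates show that the $\lceil2d\rceil$ heaviest buckets of $B_i$ hold expected mass $1-O(1/n)$, as used in RQ3.

### C.5 Completing the Proof

The law of the whole log under each $\Pi_i$ is within $1/n$ in TV of one common law. If $m<(2e)^t$, this follows from (6) and (7), with common law $P_0^{\otimes m}$. Otherwise it follows from (c). Write $\mathbb E_*$ for expectation under the common law.

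The values of $J(\cdot,B_i)$ lie in an interval of length $\log k\le n$. By Lemma 1,

$$\frac1n\sum_i\mathbb E_{\Pi_i}J(\hat f,B_i)\le1+\mathbb E_*\,\frac1n\sum_iJ(\hat f,B_i)\le4.$$

Together with (8), this proves (b).

For general $\alpha$, use the construction with probability $\alpha$, and otherwise let $\pi$ be the point mass at a fixed item. Every APE is multiplied by $\alpha$, and no TV distance between single-query laws increases. The same argument therefore applies. ∎

## D Proof of Theorem 3

### D.1 Truncated Entropy

Draw $\pi\sim\Pi$ and $y\sim\pi$. Let $\iota_f$ be minus the logarithm of the $\pi$-mass of the $f$-bucket containing $y$. Then $\mathrm{APE}_\Pi(f)=\mathbb E\,\iota_f$. Define $H_r(f)=\mathbb E\min\{\iota_f,r\}$.

**Lemma 3.** *Let $r>0$ and $\beta\ge0$. If $\mathrm{APE}_\Pi(f^*)\le h$ and $H_r(f)\le H_r(f^*)+\beta$, then $\mathrm{APE}_\Pi(f)\le\Psi_r(h+\beta)+1$.*

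*Proof.* We check the three terms of (3). The bound $\log k$ is immediate.

Since $\mathbb E\,e^{\iota_f}\le k$ and $x^+\le e^x$, we have $\mathbb E(\iota_f-\log k)^+\le1$. Hence

$$\mathrm{APE}_\Pi(f)\le\mathbb E\min\{\iota_f,\log k\}+1\le\max\Big(1,\frac{\log k}r\Big)H_r(f)+1.$$

As $H_r(f)\le h+\beta$, this gives the second term.

For the third term, $\pi(y)$ is at most the mass of its $f$-bucket. Therefore

$$\mathbb E\,e^{\iota_f-\iota_{f^*}}\le\mathbb E\sum_y\mathcal Q_\pi(f^*)\big(f^*(y)\big)=z,$$

and so $\mathbb E(\iota_f-\iota_{f^*}-\log z)^+\le1$. Pointwise,

$$(\iota_f-r)^+\le(\iota_{f^*}-r)^++\mathbf 1\{\iota_f>r\}\log z+(\iota_f-\iota_{f^*}-\log z)^+.$$

Take expectations and add the inequality $H_r(f)\le H_r(f^*)+\beta$. This gives

$$\mathrm{APE}_\Pi(f)\le h+\beta+\Pr[\iota_f>r]\log z+1.$$

Finally, $\Pr[\iota_f>r]\le\min\{1,H_r(f)/r\}\le\min\{1,(h+\beta)/r\}$. ∎

### D.2 General Scores

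Consider (5) with an arbitrary score $\gamma$ satisfying $|\gamma|\le A$. Let $G(f)$ be its expectation, and let $\xi$ be the largest absolute deviation of (5) from $G(f)$ over all $f$.

The contribution of one query is the average, over its $t$ items, of $\gamma$ evaluated at the count of that item's bucket. Conditioning on one item gives

$$G(f)=\mathbb E\,g(e^{-\iota_f}),\qquad g(q)=\mathbb E\,\gamma\big(1+\mathrm{Bin}(t-1,q)\big).\tag{9}$$

There are at most $k^N$ indices. Hoeffding's lemma and the sub-Gaussian maximal inequality give

$$\mathbb E\,\xi\le A\sqrt{2\log(2k^N)/m}\le2A\sqrt{N\log k/m}.\tag{10}$$

Suppose that $g(q)-\min\{\log(1/q),r\}$ stays in an interval of length $c$ for $0<q\le1$. Let $\hat f$ minimize (5), and let $f^*$ be an optimal index for $\Pi\in\mathcal P_h$. Then $H_r(\hat f)\le H_r(f^*)+c+2\xi$. Since $\Psi_r$ is concave, Lemma 3 gives

$$\mathbb E\,\mathrm{APE}_\Pi(\hat f)\le\Psi_r(h+c+2\,\mathbb E\xi)+1.\tag{11}$$

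It remains to find $c$ and $A$ for the score of Section 4.3.

### D.3 The Mean of the Score

For $1\le i\le t-1$,

$$\frac d{dq}\Pr[\mathrm{Bin}(t-1,q)<i]=-\frac iq\Pr[\mathrm{Bin}(t-1,q)=i].$$

Since $\phi_0=1$ and $g(1)=0$, it follows that

$$g(q)=\sum_{i=1}^{t-1}\frac{1-\phi_i}i\Pr[\mathrm{Bin}(t-1,q)<i]=\int_q^1\frac{1-F(u)}u\,du.$$

Fix $u\in(0,1]$ and put $v=su/(2D)$, so that $D^2v=Ru$.

If $v\le1$, write $v=\sin^2\psi$. Because $D$ is odd,

$$\Phi(v)=\frac{\sin^2D\psi}{D^2\sin^2\psi}=1-\frac2{D^2}\sum_{a,b=1}^D\sin^2\big((a-b)\psi\big).$$

Thus $0\le\Phi(v)\le\min\{1,1/(D^2v)\}$. Using $\sin^2j\psi\le j^2v$ also gives $1-\Phi(v)\le D^2v/3$.

If $v\ge1$, then $|T_D(\sqrt v)|\le(2\sqrt v)^D$ and $(1-u)^s\le e^{-2Dv}$. Hence

$$0\le F(u)\le\frac{(4ve^{-2v})^D}{D^2v}\le\frac1{D^2v}.$$

In both cases $0\le F(u)\le\min\{1,1/(Ru)\}$. For $u\le1/R$ we have $v\le1$, and so $1-F(u)\le su+Ru/3\le3Ru$. Therefore

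$$g(q)-\min\{\log(1/q),\log R\}=\int_q^1\frac{\mathbf 1\{u\le1/R\}-F(u)}u\,du\in[-1,3].$$

We may take $r=\log R$ and $c=4$.

### D.4 The Size of the Score

Write $\Phi(v)=\sum_{l<D}a_lv^l$. All roots of $\Phi$ are positive and $\Phi(0)=1$, so its coefficients alternate in sign. With $v=\sinh^2\psi$ and $\psi>0$,

$$\sum_l|a_l|v^l=\Phi(-v)=\frac{\sinh^2D\psi}{D^2\sinh^2\psi}\le e^{2D\psi}\le e^{2D\sqrt v}.$$

Put $\nu=t-1$. By the formula for binomial factorial moments, the $i$th Bernstein coefficient of $u^l(1-u)^s$ in degree $\nu$ is

$$\frac{(\nu-i)_s}{(\nu)_s}\cdot\frac{(i)_l}{(\nu-s)_l}.$$

This vanishes if $i>\nu-s$. Otherwise it lies between $0$ and $e^{-si/\nu}(2i/\nu)^l$, because $s\le\nu/2$. With $x=si/\nu$, we obtain

$$|\phi_i|\le e^{-x}\sum_l|a_l|(x/D)^l\le e^{-x+2\sqrt{Dx}}\le e^D.$$

Thus $A=2e^D(1+\log t)$ is admissible. By (10) and the assumption on $m$, we have $\mathbb E\xi\le1$. Inequality (11) proves the theorem. ∎

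## E Proof of Theorem 4

### E.1 Upper Bound

Objective (2) is (5) with $\gamma(j)=\log(t/j)$, so $A=\log t$. Let $Z\sim\mathrm{Bin}(t-1,q)$. Jensen's inequality gives

$$g(q)\ge\log\frac t{1+tq}\ge\min\{\log(1/q),\log t\}-\log2.$$

In the other direction, $g(q)\le\log t$, and

$$g(q)\le\log\mathbb E\frac t{1+Z}=\log\frac{1-(1-q)^t}q\le\log\frac1q.$$

Apply (10) and (11) with $r=\log t$ and $c=\log2$.

### E.2 Lower Bound

Number the items $0,\dots,N-1$. Let $B(y)=y\bmod k$ and $B'(y)=\lfloor y/z\rfloor$. A bucket of $B$ meets a bucket of $B'$ in at most $1+z/k$ items. In the notation of the proof of Lemma 2, this means $u\le\lambda$, so $J(B',B)\le0$.

The population has three types of queries.

1. With probability $\alpha(1-1/n)$, take $\pi=\frac1d\sum_{l=1}^dU_{B,b_l}$ for independent uniform $b_l$.
2. With probability $1/n$, take $\pi=U_{B',b}$ for a uniform $b$.
3. Otherwise, take $\pi$ to be the point mass at a fixed item.

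Then $\mathrm{APE}_\Pi(B)\le\alpha\log d+1$. We show that the rare second type draws $f_{\rm emp}$ toward $B'$. Let $G_1(f)$ and $G_2(f)$ be the expected histogram entropies of the first two types.

For type 1, two draws share an $f$-bucket with probability at most $1/d+1/k$. Indeed, draws from different summands are independent uniform items. Using (9) and $\log(1+Z)\le Z$, every index satisfies

$$\log t-\frac2{n^2}\le\log t-t\Big(\frac1d+\frac1k\Big)\le G_1(f)\le\log t.$$

For type 2, let $\kappa(f)$ be the probability that two draws lie in different $f$-buckets. The inequality $H(q)\ge1-\sum_aq_a^2$ gives $G_2(f)\ge(1-1/t)\kappa(f)\ge\kappa(f)/2$. Also, $G_2(B')=0$.

Comparing $f_{\rm emp}$ with $B'$ now yields

$$\frac{\kappa(f_{\rm emp})}{2n}\le\frac2{n^2}+2\xi.$$

By (10), $\mathbb E\xi\le1/n^2$, so $\mathbb E\,\kappa(f_{\rm emp})\le8/n$.

Given $B'(Y)$, one can guess $f(Y)$ from an independent item of the same $B'$-bucket, with error probability $\kappa(f)$. The chain rule and Fano's inequality give

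$$J(f,B)\le J(B',B)+H\big(f(Y)\mid B'(Y)\big)\le\log2+\kappa(f)\log k.$$

Hence $\mathbb E\,J(f_{\rm emp},B)\le9$. Applying Lemma 2 to a fresh query of type 1,

$$\mathbb E\,\mathrm{APE}_\Pi(f_{\rm emp})\ge\alpha\Big(1-\frac1n\Big)\big(\log\min\{k,dz\}-9-\log9\big).$$

Since $\log k\le n$, this proves (b). ∎

## F Proof of Theorem 1

By (3), $\Psi_r(h)$ is nondecreasing in $h$ and nonincreasing in $r$. For $c\ge1$,

$$\Psi_r(ch)\le c\,\Psi_r(h),\qquad\Psi_{r/c}(h)\le c\,\Psi_r(h).$$

Also, $\Psi_r(h)\ge h$ for $h\le\log k$. When $r\ge\log t$, each of the following operations therefore changes $\Psi_r(h)$ by a factor $1\pm O(\varepsilon)$: shifting $h$ by $O(1)$, shifting $r$ by $O(\log\Lambda)$, and adding $O(1)$ to the value. The hypothesis on $\varepsilon$ forces $h$ and $t$ to be large.

**Upper bounds.** The bound for $V_{\rm emp}$ follows from Theorem 4(a). For $V$, put

$$D'=\frac12\log\frac m{16(1+\log t)^2N\log k}.$$

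Then $D'\ge1$ and $\log m\le2D'+O(\Lambda)=O(\Lambda D')$. Let $D$ be the largest odd integer not exceeding $\min\{t/2,D'\}$. Then $\log R\ge r-O(\log\Lambda)$, and Theorem 3 gives the bound.

**Lower bounds.** For $V$, let $d_0=\lceil Cn^3t\tau\rceil$, with the constant of Theorem 2. For $V_{\rm emp}$, let $d_0=tn^2$. Then $r_0=\log d_0$ equals $r+O(\log\Lambda)$ in the first case and $\log t+O(\log\Lambda)$ in the second. It suffices to prove a lower bound of $\Psi_{r_0}(h-O(1))-O(1)$ in each case.

If $d_0>k$, then $\Psi_{r_0}(h)=h$. Let $\pi=U$ with probability $h/\log k$, and let $\pi$ be a point mass otherwise. Every index has APE exactly $h$, which gives the bound.

Suppose $d_0\le k$. By Theorem 2 or Theorem 4(b), respectively, there is an absolute constant $C'$ with the following property. For every integer $d\in[d_0,k]$ and every $\alpha\in[0,1]$ with $\alpha\log d\le h':=h-C'$, the value in question is at least

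$$\alpha\log\min\{k,dz\}-C'.$$

If $h'\le r_0$, take $d=d_0$ and $\alpha=h'/r_0$. Otherwise, take $d=\lfloor e^{h'}\rfloor$ and $\alpha=1$. By (4), either choice gives at least $\Psi_{r_0}(h')-C'-\log2$. ∎
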